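# Vertex Addition with Spectral Guarantees for Affine Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents join an affine formation, known vertex addition rules preserve universal rigidity and affine localizability. They do not control the condition number of the stress matrix, which determines the convergence rate. We give a deterministic rule that does, in every dimension $d$ and without general position. If each new agent perceives all those present, the extreme nonzero eigenvalues never deteriorate by more than a factor $1\pm\varepsilon$, however many agents join and wherever they are placed. Reaching $n$ agents creates or reweights $O(d^6n/\varepsilon^2)$ edges in total. For fixed $d$, small $\varepsilon$ and large $n$, this order is optimal. Under limited perception, we only require each new agent to perceive $d+1$ affinely independent agents. For fixed $d$, a local version of the rule then uses $O(n)$ edge updates, and its condition number is at most a constant times the square of the best one attainable with links shorter by a constant factor. On evenly spread formations it is optimal up to a constant. In contrast, a rule with a bounded number of parents per agent can be forced to have condition number of order at least $n$.

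## I. Introduction

Affine formation control steers a group of agents to an affine image of a nominal configuration [1], [2]. The feedback gains are the entries of a stress matrix $\Omega$, which must be positive semidefinite (PSD) of rank $n-d-1$. In practice $\|\Omega\|$ is limited by actuation, sampling and delays. The attainable convergence rate is therefore governed by the ratio $\kappa(\Omega)$ of the largest to the smallest nonzero eigenvalue. In a growing formation, one would like to keep this ratio small while changing few links.

One line of work builds frameworks incrementally. Alfakih, Taheri and Ye [3] constructed PSD stress matrices of maximal rank for $(d+1)$-lateration frameworks in general position. Ratmanski [4] treated attachments of frameworks, and Yang, Cao and Anderson [5] treated Henneberg operations on super stable tensegrities. Our starting point is the vertex addition theorem of Li, Chen, Wang, Li and Shen [6, Theorem 1], stated in the plane and extended to $\mathbb R^3$. There, a new vertex in general position selects $d+1$ perceived parents and adds $s\phi\phi^T$ to the stress matrix, where $s>0$ and $\phi$ is the affine dependency of these $d+2$ points. Universal rigidity and affine localizability are preserved. Joining rules for related models appear in [7], [8]. The conclusions of these results concern the kernel and the signs of the eigenvalues, and we know of no incremental rule with a bound on $\kappa$ independent of $n$.

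A second line of work designs the whole framework at once. Kelly and Micheletti [9] minimize the number of edges for generic points in dimensions two and three. Xiao et al. [10] and Li, Leus and Rajan [11] trade sparsity against convergence speed by numerical optimization. The latter paper also uses overlapping clusters, and points out that incremental methods do not address convergence speed. For a fixed configuration, the problem is related to dual certificates in matrix completion [12] and to spectral sparsification [13], which can preserve linear constraints [14]. These methods need the configuration in advance, and rerunning them after an arrival may change every link. Online sparsification [15], [16] does not apply directly either. The natural increments of a stress matrix come from dense orthonormal vectors, and none of them can be discarded.

We show that incremental growth and good conditioning are compatible. Our contributions are the following.

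1. For mutually perceiving agents, we strengthen the conclusion of the vertex addition theorem from preserving the rank to preserving the spectral interval up to $1\pm\varepsilon$, over any sequence of arrivals (Theorem 1). The average cost per vertex is independent of the number of vertices and of their positions.
2. Under the perception hypothesis of [6], with general position weakened to the affine independence of $d+1$ perceived vertices, we obtain the conclusions of [6] together with a spectral comparison against every framework with sufficiently short edges (Theorem 2).
3. We prove lower bounds. For fixed $d$ they match the cost in Theorem 1, and they show that this cost must be averaged over arrivals (Theorem 3). For evenly spread formations, the best condition number grows as the fourth power of the diameter divided by the perception distance, and our local rule attains this order (Theorem 4).

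Section II formulates the problem. Section III gives the construction, and Section IV extends it to limited perception. Section V contains the lower bounds, and Section VI concludes. Theorem 1 is proved in the Appendix.

**Notation.** We write $A\preceq B$ if $B-A$ is PSD. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\lambda_j$ is the $j$th smallest eigenvalue. Vectors and matrices indexed by some of the vertices are padded with zeros. Throughout, $k=2d+3$.

## II. Problem Formulation

### A. Affine Formation

A framework $(\mathcal G,p)$ is a graph on $v_1,\dots,v_n$ with positions $p_i\in\mathbb R^d$. It is *universally rigid* if every realization of $\mathcal G$ with the same edge lengths, in any dimension, is congruent to $p$. Some vertices are leaders and the others are followers. We always assume that the leaders affinely span $\mathbb R^d$. The framework is *affinely localizable* if, in every affine image of $p$, the positions of the leaders determine those of the followers.

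Put $\bar p_i=(p_i^T,1)^T$. A *dependency* is a vector $\xi\in\mathbb R^n$ with $\sum_i\xi(i)\bar p_i=0$. Let $\Pi_n$ be the orthogonal projector onto the dependencies of $p_1,\dots,p_n$. Its kernel consists of the value vectors of affine functions. Thus $\Pi_nf$ is the residual of the least-squares affine fit to $f$.

A *stress matrix* is a symmetric matrix $\Omega$ whose columns are dependencies, with $\Omega_{ij}=0$ for distinct nonadjacent $v_i,v_j$. In particular $\Omega=\Pi_n\Omega\Pi_n$. We call $\Omega$ *stabilizing* if it is PSD of rank $n-d-1$. For $n\ge d+2$, its condition number is then
$$\kappa(\Omega)=\|\Omega\|/\lambda_{d+2}(\Omega).$$
If $\|\Omega\|=1$, the closed loop $\dot\zeta=-(\Omega\otimes I_d)\zeta$ converges to an affine image of $p$ at rate $1/\kappa(\Omega)$. We write $\Omega_{ff}$ and $\Omega_{fl}$ for the follower–follower and follower–leader blocks.

The next lemma is Connelly's energy argument [17], in a form that needs no general position.

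**Lemma 1.** Suppose that $(\mathcal G,p)$ has a stabilizing stress matrix $\Omega$ and a universally rigid subframework containing the leaders. Then $(\mathcal G,p)$ is universally rigid and affinely localizable, and $\Omega_{ff}\succ0$.

*Proof.* Let $q$ have the same edge lengths as $p$. The energy
$$\sum_{i,j}\Omega_{ij}q_i^Tq_j=-\sum_{i<j}\Omega_{ij}\|q_i-q_j\|^2$$
equals that of $p$, which is zero. Hence every coordinate of $q$ lies in $\ker\Omega$, and $q$ is an affine image of $p$. The affine map preserves the distances among the leaders, so it is an isometry.

A vector in $\ker\Omega$ that vanishes at the leaders is zero, so $\Omega_{ff}\succ0$. Every affine image $q$ therefore satisfies $q_f=-(\Omega_{ff}^{-1}\Omega_{fl}\otimes I_d)q_l$. ∎

### B. Problem Statement

**Assumption 1.** The initial framework has graph $\mathcal G_0$ and $n_0$ vertices, including the leaders. It is universally rigid, and it has a stress matrix with
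$$\lambda\Pi_{n_0}\preceq\Omega_0\preceq\Lambda\Pi_{n_0},\qquad 0<\lambda\le\Lambda .$$

By [3], every initial framework allowed in [6] satisfies this assumption. So does a simplex, with $\Omega_0=0$ and $\lambda=\Lambda=1$.

Followers $v_u$, $u=n_0+1,n_0+2,\dots$, arrive one at a time. Their positions are unknown in advance and may depend on our earlier decisions. We denote by $\mathcal G_n$ and $\Omega_n$ the graph and the stress matrix after $v_n$ has joined.

**Definition 1.** An *elementary update* at $v_u$ selects at most $2d+2$ earlier vertices, called parents, a dependency $\xi$ supported on $v_u$ and these parents, and a real number $s$. It adds $s\xi\xi^T$ to the stress matrix and inserts the missing edges among these vertices.

An elementary update creates or reweights at most $\binom k2=(d+1)k$ edges. The stress formula of [6] is one such update, with $d+1$ parents and $s>0$. That formula also changes the weights between the parents.

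**Problem 1 (Vertex Addition).** Using few elementary updates, maintain universal rigidity, affine localizability and a small condition number after every arrival.

## III. Construction of Well-Conditioned Affine Frameworks

### A. Vertex Addition

**Theorem 1.** Let $d\ge1$ and $0<\varepsilon<1$, and let Assumption 1 hold. Suppose that vertices arrive at arbitrary positions in $\mathbb R^d$ and that each perceives all earlier vertices. The deterministic Algorithm 1 ensures the following for every $n>n_0$.

1. The framework on $\mathcal G_n$ is universally rigid and affinely localizable, and $(\Omega_n)_{ff}\succ0$.
2. The stress matrix satisfies
$$(1-\varepsilon)\lambda\,\Pi_n\preceq\Omega_n\preceq(1+\varepsilon)\Lambda\,\Pi_n .$$
3. At most $64k^4n/\varepsilon^2$ elementary updates have been made in total. Hence there have been at most $64(d+1)k^5n/\varepsilon^2$ edge creations and reweightings, and no edge has been removed.

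In particular, growth from a simplex gives $\kappa(\Omega_n)\le(1+\varepsilon)/(1-\varepsilon)$ at all times.

The construction has three steps. We find a dense update that loses nothing, split it into elementary updates, and keep only a few of these.

### B. The Exact Update

Let $M_i=\sum_{j\le i}\bar p_j\bar p_j^T$, with $M_0=0$. This matrix is invertible for $i\ge n_0$. For $u>n_0$, put
$$\tau_u=\bar p_u^TM_{u-1}^{-1}\bar p_u,\qquad z_u=\frac{M_{u-1}^{-1}\bar p_u}{\sqrt{1+\tau_u}},$$
$$\phi_u(i)=-\bar p_i^Tz_u\quad(i<u),\qquad \phi_u(u)=\frac1{\sqrt{1+\tau_u}}. \tag{1}$$
Substitution shows that $\phi_u$ is a dependency and that $\|\phi_u\|^2=(\tau_u+1)/(1+\tau_u)=1$. On the earlier vertices $\phi_u$ is an affine function, so it is orthogonal to all their dependencies. The space of dependencies gains exactly one dimension at each arrival. Together with the Sherman–Morrison formula, this gives
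$$\Pi_u=\Pi_{u-1}+\phi_u\phi_u^T,\qquad M_u^{-1}=M_{u-1}^{-1}-z_uz_u^T. \tag{2}$$
These identities are familiar from recursive residuals in regression [18]. Adding $\lambda\phi_u\phi_u^T$ preserves the spectral interval exactly, but in general it alters the weight of every pair of vertices.

### C. Splitting into Elementary Updates

For PSD matrices $A,B$ of order $d+1$, define
$$F(A,B)=\inf_{T\succ0}\big[\operatorname{tr}(AT)+\operatorname{tr}(BT^{-1})\big].$$
The proofs use only this definition. For computation, one can use the known formula $F(A,B)=2\operatorname{tr}\big[(B^{1/2}AB^{1/2})^{1/2}\big]$; see [19]. For $u>n_0$ and $1\le i<u$, set
$$\begin{aligned}a_{iu}&=F(M_i,M_{u-1}^{-1})-F(M_{i-1},M_{u-1}^{-1}),\\ b_{iu}&=F(M_i,M_{u-1}^{-1})-F(M_i,M_u^{-1}),\end{aligned} \tag{3}$$
and set $a_{uu}=b_{uu}=1$. All these numbers are available when $v_u$ arrives.

**Lemma 2.** The numbers $a_{iu}$ and $b_{iu}$ are nonnegative, and
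$$\phi_u(i)^2\le a_{iu}b_{iu},\qquad \sum_{i\le u}a_{iu}\le k,\qquad \sum_{u>n_0,\ u\ge i}b_{iu}\le k .$$

This is the key estimate. The last sum runs over all future arrivals, and its bound does not depend on their positions. The lemma is a Hardy-type inequality. It is analogous to the bound of Boyd and Doyle [20] on the peak gain of a time-invariant system in terms of its order and its $H_\infty$ norm.

Fix $u$, and let $J$ be the support of $\phi_u$. The pointed cone
$$\Big\{\nu\in\mathbb R^J_{\ge0}:\ \sum_{i\in J}\nu_i\,\phi_u(i)\,\bar p_i=0\Big\}$$
contains the all-ones vector. It is defined by $d+1$ equations, so its extreme rays have at most $d+2$ nonzero entries. By Carathéodory's theorem we can write $\mathbf 1=\sum_\alpha\nu^\alpha$, with at most $|J|$ nonzero vectors $\nu^\alpha$ on extreme rays. This is the conformal decomposition of Rockafellar [21]. Define
$$\pi_\alpha=\frac{\sum_{i\in J}\nu^\alpha_ia_{iu}}{\sum_{i\in J}a_{iu}},\qquad \xi_\alpha(i)=\frac{\nu_i^\alpha\phi_u(i)}{\pi_\alpha}. \tag{4}$$
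By Lemma 2, $a_{iu}>0$ on $J$, so $\pi_\alpha>0$. Let $\mathcal Y_u$ be the list of all signed vectors
$$\big(+1,\ \sqrt{\pi_\alpha}\,\xi_\alpha\big),\qquad \big(-1,\ \sqrt{\pi_\alpha\pi_\beta}\,(\xi_\alpha-\xi_\beta)\big)\quad(\alpha<\beta), \tag{5}$$
with zero vectors omitted.

**Lemma 3.** For each $(\sigma,y)\in\mathcal Y_u$, the vector $y$ is a dependency supported on $v_u$ and at most $2d+2$ earlier vertices. Moreover, for all $u,n>n_0$,
$$\sum_{(\sigma,y)\in\mathcal Y_u}\sigma yy^T=\phi_u\phi_u^T,\qquad \sum_{u=n_0+1}^n\ \sum_{(\sigma,y)\in\mathcal Y_u}yy^T\preceq2k^2I .$$

### D. Selecting the Updates

Put $h=2k^2$ and $\delta=\varepsilon/(2h)$. We process the pairs $(\sigma,y)$ one at a time and give each a weight $w\ge0$, which is never revised. With sums taken over all pairs processed so far, we maintain
$$H=\frac1h\sum yy^T,\qquad E=\frac1h\sum(w-1)\sigma yy^T,$$
$$U_\pm=\delta(I+H)\pm E,\qquad \Psi=\operatorname{tr}\big[(I-H)(U_+^{-1}+U_-^{-1})\big].$$
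For the next pair, compute
$$t=\frac1h\,y^T(U_+^{-1}+U_-^{-1})y,\qquad q=\min\{1,\,2t/\delta\}. \tag{6}$$
If $q=1$, take $w=1$. Otherwise take the value $w\in\{0,1/q\}$ that minimizes
$$\mathbf 1_{\{w>0\}}+\frac2\delta\Psi', \tag{7}$$
where $\Psi'$ is the resulting value of $\Psi$.

**Lemma 4.** Suppose that the presented vectors always satisfy $\sum yy^T\preceq hI$. Their dimension $N$ may increase over time, in which case $H$ and $E$ are padded with zeros. Then the rule is well defined, and at all times
$$\Big\|\sum(w-1)\sigma yy^T\Big\|\le\varepsilon,\qquad \#\{w>0\}\le16h^2N/\varepsilon^2 .$$

The barriers $U_\pm$ and the probability $q$ are adapted from the randomized Online-BSS algorithm of Cohen, Musco and Pachocki [15], which builds on [13] and [22]. The factor $I-H$ in $\Psi$ lets us make the choice deterministically.

> **Algorithm 1: Addition of the vertex $v_u$**
>
> 1. Pad $\Omega$, $H$ and $E$ with a zero row and column. Before the first arrival, $\Omega=\Omega_0$ and $H=E=0$.
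> 2. Compute $\phi_u$ from (1) and the list $\mathcal Y_u$ from (3)–(5).
> 3. For each $(\sigma,y)\in\mathcal Y_u$, choose $w$ by (6)–(7) and update $H$ and $E$. If $w>0$, perform the elementary update $\Omega\leftarrow\Omega+\lambda w\sigma\,yy^T$.

Lemmas 2–4 and Theorem 1 are proved in the Appendix.

**Remark 1.** When the leaders are fixed, the convergence rate is $\lambda_1(\Omega_{ff})$. With few leaders, this may decrease with $n$ for every design. However, any PSD stress matrix $\Omega^*$ on the same points with $\|\Omega^*\|\le\|\Omega_n\|$ satisfies
$$\Omega^*\preceq\|\Omega_n\|\Pi_n\preceq\kappa(\Omega_n)\Omega_n .$$
So our rate is within the factor $\kappa(\Omega_n)$ of the best rate on the complete graph, simultaneously for all choices of leaders.

**Remark 2.** An arrival requires polynomially many arithmetic operations and matrix square roots, which is more computation than in [6]. The constants in Theorem 1 are large and have not been optimized. The gain over [6] is an asymptotic one.

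## IV. Extension to Limited Perception

Now let each vertex perceive only the vertices within distance $\rho$. Put
$$\ell=\frac{\rho}{\sqrt d},\qquad \rho_0=\frac{\ell}{3(d+1)}.$$
We use shifted grids, as in [23]. A *cell* is a cube
$$\ell\Big(g+\tfrac j{d+1}\mathbf 1+[0,1)^d\Big),\qquad g\in\mathbb Z^d,\quad j\in\{0,\dots,d\}.$$
Every point lies in exactly $d+1$ cells, and the vertices in a cell perceive one another.

Every closed axis-parallel cube of side $2\rho_0$ lies in some cell. Indeed, each of its $d$ coordinate intervals contains at most one multiple of $\ell/(d+1)$, and so excludes at most one of the $d+1$ values of $j$.

Let $\Pi_Q$ be the projector onto the dependencies of the vertices currently in the cell $Q$. In every nonempty cell we run Algorithm 1 with $\varepsilon=1/2$ and $\lambda=1$, starting from the zero matrix. The initial vertices are entered into their cells one by one, before the first arrival.

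The vertices of a cell need not span $\mathbb R^d$, and we deal with this as follows. Call a vertex a *pivot* if it lies outside the affine hull of its predecessors in the cell. Replace $\bar p_i$ by its barycentric coordinates with respect to the pivots so far, padded with zeros to length $d+1$. This preserves all dependencies, and the $j$th pivot becomes the unit vector $e_j$.

Equations (1)–(5) and Lemmas 2 and 3 use only that the initial vectors span $\mathbb R^{d+1}$. We apply them to $e_1,\dots,e_{d+1}$, followed by the non-pivots in order of arrival. Until the $j$th pivot arrives, $e_j$ is the only vector with a nonzero $j$th coordinate, so every dependency vanishes on it. Thus all updates involve only vertices that are present, and in Lemma 4 we may take $N$ to be their number $n_Q$. As in Theorem 1, we obtain a stress matrix $\Omega^Q$ with
$$\tfrac12\Pi_Q\preceq\Omega^Q\preceq\tfrac32\Pi_Q, \tag{8}$$
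using at most $256k^4n_Q$ elementary updates. The computation uses only the relative positions and the order of the cell's members. No common coordinate frame is needed.

Finally, as in [6], each new vertex $v_u$ chooses $d+1$ affinely independent perceived vertices. Let $\chi_u$ be a unit dependency supported on them and $v_u$. The stress matrix of the whole formation is
$$\Omega_n=\frac{\Omega_0}\Lambda+\sum_{u=n_0+1}^n\frac{\chi_u\chi_u^T}{u^2}+\sum_Q\Omega^Q. \tag{9}$$

**Theorem 2.** Let Assumption 1 hold, and suppose that each new vertex perceives $d+1$ affinely independent earlier vertices. For every $n>n_0$, the rule (9) has the following properties.

1. The matrix $\Omega_n$ is stabilizing, and the framework is universally rigid and affinely localizable.
2. An arrival involves only vertices that the new vertex perceives. Including the initialization of the cells, at most $257(d+1)k^4n$ elementary updates have been made.
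3. Let $\Omega^*$ be a stabilizing stress matrix of any framework on the same points whose edges have length at most $\rho_0$. Then
$$\kappa(\Omega_n)\le(3d+7)\,\kappa(\Omega^*)^2 .$$
4. Let $\Omega^*$ be a stabilizing stress matrix on the same points that is a sum of PSD stress matrices, each supported in a ball of radius $\rho_0$. Then
$$\kappa(\Omega_n)\le(3d+7)\,\kappa(\Omega^*).$$

*Proof.* All terms in (9) are PSD stress matrices. A vector in $\ker\Omega_n$ is therefore affine on the initial vertices and orthogonal to every $\chi_u$. Since $\chi_u(u)\ne0$, induction shows that it agrees with the same affine function at every later vertex. Lemma 1 now gives item 1. Item 2 follows from $\sum_Qn_Q=(d+1)n$.

Let $L=\sum_Q\Pi_Q$. Each vertex lies in $d+1$ cells, so $\|L\|\le d+1$. The first two terms of (9) each have norm at most one. By (8), $\|\Omega_n\|\le(3d+7)/2$ and $\Omega_n\succeq L/2$. Hence
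$$\frac{\Omega_n}{\|\Omega_n\|}\succeq\frac{L}{3d+7}. \tag{10}$$

For items 3 and 4, normalize $\|\Omega^*\|=1$. In item 3, row $i$ of $\Omega^*$ is a dependency supported in some cell $Q(i)$. So $(\Omega^*f)_i=(\Omega^*\Pi_{Q(i)}f)_i$ for every $f$. Grouping the rows by cell gives
$$\|\Omega^*f\|^2\le\sum_Q\|\Omega^*\Pi_Qf\|^2\le\sum_Q\|\Pi_Qf\|^2=f^TLf .$$
Thus $L\succeq(\Omega^*)^2\succeq\kappa(\Omega^*)^{-2}\Pi_n$, and (10) applies.

In item 4, assign each summand to a cell containing its support. Let $\Omega^*_Q$ be the sum of those assigned to $Q$. Then $\Omega^*_Q\preceq\Omega^*\preceq I$, and so $\Omega^*_Q=\Pi_Q\Omega^*_Q\Pi_Q\preceq\Pi_Q$. Thus $L\succeq\Omega^*\succeq\kappa(\Omega^*)^{-1}\Pi_n$, and (10) applies again. ∎

**Remark 3.** Item 4 covers every stress matrix that the rule of [6] can grow from a simplex with perception distance $\rho_0$. This holds even if the order, the parents and the scaling parameters are chosen with knowledge of all the positions.

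## V. Lower Bounds and Comparison

### A. Necessary Costs

**Theorem 3.** Let $\Omega$ be a stabilizing stress matrix of a framework with $n\ge d+2$ vertices and $m$ edges.

1. If $0<\varepsilon\le1/2$, $n\ge(d+1)/\varepsilon^2$ and $\kappa(\Omega)\le(1+\varepsilon)/(1-\varepsilon)$, then $m\ge n/(8\varepsilon^2)$.
2. Suppose that $p_1,\dots,p_{n-1}$ lie in the unit ball, sum to zero and satisfy $\sum_{i<n}p_ip_i^T\succeq\gamma(n-1)I$ with $\gamma>0$. If $\|p_n\|^2=n-1$, then
$$\kappa(\Omega)\ge\frac{\gamma(n-1)}{3\deg v_n}.$$
3. Suppose that all edges have length at most $R$. Let $x_i$ be the first coordinate of $p_i$, and let $f_i=x_i^2$. Then
$$\kappa(\Omega)\ge\frac{6\|\Pi_nf\|^2}{nR^4}.$$

*Proof.* For item 1 we use the standard trace argument for expanders. Scale the nonzero eigenvalues of $\Omega$ into $[1-\varepsilon,1+\varepsilon]$, and put $A=I-\Omega$. Row $i$ of $A$ sums to one and has at most $1+\deg v_i$ nonzero entries. By the Cauchy–Schwarz inequality,
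$$\frac{n^2}{n+2m}\le\sum_i\frac1{1+\deg v_i}\le\operatorname{tr}A^2\le d+1+n\varepsilon^2\le2n\varepsilon^2 .$$
Hence $m\ge n/(4\varepsilon^2)-n/2\ge n/(8\varepsilon^2)$.

For item 2, let $g_i=p_i^Tp_n/\|p_n\|$ on the neighbors of $v_n$, and $g_i=0$ elsewhere. Equilibrium at $v_n$ gives $\Omega_{nn}\sqrt{n-1}=-e_n^T\Omega g$. Since $\Omega$ is PSD,
$$(n-1)\Omega_{nn}^2\le\Omega_{nn}\,g^T\Omega g\le\Omega_{nn}\|\Omega\|\deg v_n .$$
By (1) and (2), $\Omega_{nn}\ge\lambda_{d+2}(\Omega)/(1+\tau_n)$. Since $\gamma\le1$, we have $1+\tau_n\le1+1/\gamma+1/(n-1)\le3/\gamma$. Combining these inequalities proves the claim.

For item 3, expand the fourth power and use $\Omega\mathbf 1=\Omega x=0$ to obtain
$$\sum_{i,j}\Omega_{ij}(x_i-x_j)^4=6f^T\Omega f .$$
The left side is the fourth derivative at zero of
$$G(t)=\sum_{i,j}\Omega_{ij}\cos\big(t(x_i-x_j)\big).$$
The value $G(t)$ is the sum of the quadratic forms of $\Omega$ at $(\cos tx_i)_i$ and $(\sin tx_i)_i$, so $|G(t)|\le n\|\Omega\|$. Also, $G$ is entire of exponential type at most $R$. Bernstein's inequality [24, Ch. 11] states that any such function that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|G'|\le R\sup_{\mathbb R}|G|$. Applying it four times gives
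$$6\lambda_{d+2}(\Omega)\|\Pi_nf\|^2\le6f^T\Omega f\le R^4n\|\Omega\| .\qquad∎$$

By item 1, the order $n/\varepsilon^2$ in Theorem 1 cannot be improved for growth from a simplex. This holds for every configuration with $n\ge(d+1)/\varepsilon^2$ and $\varepsilon\le1/2$, even if it is known in advance. By item 2, a single arrival may need order $n$ links, so the cost must be averaged.

**Example 1.** In the plane, start from a triangle of a regular $(n-1)$-gon inscribed in the unit circle. Add the other corners, and then add one vertex in general position at distance $\sqrt{n-1}$ from the center. Let all vertices perceive one another. Here $\gamma=1/2$. The rule of [6] gives the last vertex degree three, so $\kappa\ge(n-1)/18$ for every choice of parents and weights. Algorithm 1 with $\varepsilon=1/3$ gives $\kappa\le2$ after every arrival, using $O(n)$ edge updates in total.

### B. Evenly Spread Formations

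Let $K\ge2$ be an integer and let $\beta\ge1$. A configuration is *$(K,\beta)$-spread* if it lies in an axis-parallel cube partitioned into $K^d$ cubical boxes of side $s\in[\rho_0/\beta,\rho_0]$, with the following two properties.

- For some $\mu>0$, every box contains between $\mu$ and $\beta\mu$ vertices.
- In every box, the covariance matrix of the positions is at least $(s^2/\beta)I$.

Thus $K$ is comparable to the diameter of the formation divided by $\rho$.

**Theorem 4.** In the setting of Theorem 2, suppose that the current configuration is $(K,\beta)$-spread. Then $\kappa(\Omega_n)\le CK^4$. Conversely, every stabilizing stress matrix on these points with edges of length at most $2\rho$ has condition number at least $cK^4$. The constants $c,C>0$ depend only on $d$ and $\beta$.

All edges created by (9) have length at most $2\rho$, so its condition number has the optimal order.

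*Proof.* Implied constants depend only on $d$ and $\beta$. Let $c_B$ be the center of a box $B$, and let $\|\cdot\|_B$ be the Euclidean norm over its vertices. The two properties give, for every affine function $\theta$,
$$\|\theta\|_B^2\asymp\mu\big(\theta(c_B)^2+s^2\|\nabla\theta\|^2\big)\asymp\frac\mu{s^d}\int_B\theta^2 . \tag{11}$$
The middle expression changes by at most a constant factor if $c_B$ is replaced by the center of an adjacent box.

*Upper bound.* Fix $f\in\mathbb R^n$ and put $S=f^TLf$. Let $\theta_B$ be the least-squares affine fit to $f$ on $B$, and put $g_B=\nabla\theta_B$ and $t_B=\theta_B(c_B)$. Subtracting an affine function from $f$ changes neither $S$ nor $\Pi_nf$. We may therefore assume that $\sum_Bg_B=0$ and $\sum_Bt_B=0$.

Write $B\sim B'$ if two boxes share a facet. Their union then lies in a cell $Q$. With $\theta_Q$ the least-squares fit on $Q$, put
$$e_{BB'}=\|f-\theta_Q\|_B^2+\|f-\theta_Q\|_{B'}^2 .$$
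Each vertex belongs to at most $2d$ such unions, so $\sum_{B\sim B'}e_{BB'}\le2dS$. Orthogonality gives
$$\|f-\theta_Q\|_B^2=\|f-\theta_B\|_B^2+\|\theta_B-\theta_Q\|_B^2 .$$
Using (11), we deduce that
$$\sum_B\|f-\theta_B\|_B^2+\mu\sum_{B\sim B'}\Big((\theta_B-\theta_{B'})(c_B)^2+s^2\|g_B-g_{B'}\|^2\Big)\lesssim S .$$

The Laplacian of the grid of boxes has spectral gap $4\sin^2(\pi/2K)\ge K^{-2}$. Applied to the $g_B$, this gives $\mu s^2\sum_B\|g_B\|^2\lesssim K^2S$. For adjacent boxes,
$$|t_B-t_{B'}|\le|(\theta_B-\theta_{B'})(c_B)|+s\|g_{B'}\| .$$
A second application of the gap therefore gives $\mu\sum_Bt_B^2\lesssim K^4S$. By (11),
$$\|\Pi_nf\|^2\le\|f\|^2=\sum_B\big(\|f-\theta_B\|_B^2+\|\theta_B\|_B^2\big)\lesssim K^4S .$$
Now (10) gives $\kappa(\Omega_n)\lesssim K^4$.

*Lower bound.* Let $x$ be the first coordinate, let $\theta$ be any affine function, and put $\psi=x^2-\theta$. A monic quadratic has mean square at least $D^4/180$ on an interval of length $D$. So the root mean square of $\psi$ over the cube is at least $K^2s^2/\sqrt{180}$.

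On each box, $\psi$ differs from an affine function by at most $s^2/4$. By (11) and the triangle inequality, its root mean square over the vertices is at least $(c_1K^2-c_2)s^2$, where $c_1,c_2>0$ depend only on $d$ and $\beta$. Hence, once $K$ exceeds a constant, the vector $f$ of Theorem 3(3) satisfies $\|\Pi_nf\|^2\gtrsim nK^4s^4$. Since $s\asymp\rho$, that theorem with $R=2\rho$ gives $\kappa\gtrsim K^4$. For bounded $K$, the claim follows from $\kappa\ge1$. ∎

## VI. Conclusion

Among mutually perceiving agents, vertex addition can preserve the spectral interval of the stress matrix up to $1\pm\varepsilon$, as well as universal rigidity and affine localizability. In fixed dimension this costs $O(\varepsilon^{-2})$ edge updates per agent on average, for arbitrary positions. Under limited perception, a local version has the optimal order of conditioning on evenly spread formations. We have not determined the best dependence on $d$, and we have not treated deletions. It is also open whether the same bounds hold when every new edge must be incident to the new vertex.

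## Appendix: Proof of Theorem 1

We first prove the three lemmas of Section III.

*Proof of Lemma 2.* Fix $i<u$ and $\eta>0$. Choose $T\succ0$ that attains the infimum defining $F(M_i,M_{u-1}^{-1})$ to within $\eta$. Use the same $T$ in the two other infima in (3). Since $M_{i-1}=M_i-\bar p_i\bar p_i^T$ and $M_u^{-1}=M_{u-1}^{-1}-z_uz_u^T$, we obtain
$$a_{iu}+\eta\ge\bar p_i^TT\bar p_i,\qquad b_{iu}+\eta\ge z_u^TT^{-1}z_u .$$
By the Cauchy–Schwarz inequality,
$$(a_{iu}+\eta)(b_{iu}+\eta)\ge(\bar p_i^Tz_u)^2=\phi_u(i)^2 .$$
Letting $\eta\to0$ proves nonnegativity and the first inequality. For $i=u$, that inequality follows from $|\phi_u(u)|\le1$.

If $i\le j$ and $j\ge n_0$, the choice $T=M_j^{-1}$ gives
$$0\le F(M_i,M_j^{-1})\le\operatorname{tr}(M_iM_j^{-1})+d+1\le2d+2 .$$
Both sums telescope. With $j=\max\{i,n_0\}$ and any $n>j$,
$$\sum_{i<u}a_{iu}\le F(M_{u-1},M_{u-1}^{-1})\le2d+2,\qquad \sum_{u=j+1}^nb_{iu}\le F(M_i,M_j^{-1})\le2d+2 .$$
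The diagonal terms add at most one to each sum. ∎

*Proof of Lemma 3.* Each $\xi_\alpha$ is a dependency with at most $d+2$ nonzero entries. We claim that one of them is at $v_u$. If $\nu^\alpha_u=0$, take the inner product of the equation defining the cone with $z_u$. This gives $\sum_{i\in J,\,i<u}\nu_i^\alpha\phi_u(i)^2=0$, so $\nu^\alpha=0$, a contradiction. Each vector in (5) therefore involves at most $2(d+1)$ earlier vertices.

By (4), $\sum_\alpha\pi_\alpha=1$ and $\sum_\alpha\pi_\alpha\xi_\alpha=\phi_u$. Put $X_u=\sum_\alpha\pi_\alpha\xi_\alpha\xi_\alpha^T$. The covariance identity reads
$$\sum_{\alpha<\beta}\pi_\alpha\pi_\beta(\xi_\alpha-\xi_\beta)(\xi_\alpha-\xi_\beta)^T=X_u-\phi_u\phi_u^T .$$
So the signed sum over $\mathcal Y_u$ is $\phi_u\phi_u^T$, and the unsigned sum is $2X_u-\phi_u\phi_u^T\preceq2X_u$.

For any vector $x$, Lemma 2 and the Cauchy–Schwarz inequality give
$$\Big(\sum_{i\in J}\nu^\alpha_i\phi_u(i)x_i\Big)^2\le\Big(\sum_{i\in J}\nu_i^\alpha a_{iu}\Big)\Big(\sum_{i\in J}\nu_i^\alpha b_{iu}x_i^2\Big)\le k\pi_\alpha\sum_{i\in J}\nu_i^\alpha b_{iu}x_i^2 .$$
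Divide by $\pi_\alpha$ and sum over $\alpha$. Since $\sum_\alpha\nu_i^\alpha=1$, we get
$$x^TX_ux\le k\sum_{i\le u}b_{iu}x_i^2 .$$
Summing over $u$ and using the last inequality of Lemma 2 gives $\sum_uX_u\preceq k^2I$. ∎

*Proof of Lemma 4.* Let $Z$ be the number of positive weights so far. We prove by induction that
$$U_\pm\succ0,\qquad Z+\frac2\delta\Psi\le\frac{4N}{\delta^2}. \tag{12}$$
Initially $U_\pm=\delta I$ and $\Psi=2N/\delta$, so (12) holds. A new coordinate appends the diagonal entry $\delta$ to $U_\pm$ and increases $\Psi$ by $2/\delta$. This preserves (12).

Now consider a pair $(\sigma,y)$. Put $\hat y=y/\sqrt h$ and $t_\pm=\hat y^TU_\pm^{-1}\hat y$, so that $t=t_++t_-$. For the analysis only, let $w$ be random, equal to $1/q$ with probability $q$ and to zero otherwise. Then
$$U_\pm'=U_\pm+c_\pm\hat y\hat y^T,\qquad c_\pm=\delta\pm\sigma(w-1).$$
Whenever $1+c_\pm t_\pm>0$, we have $U'_\pm\succ0$ and
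$$(U'_\pm)^{-1}=U_\pm^{-1}-\frac{c_\pm}{1+c_\pm t_\pm}\,U_\pm^{-1}\hat y\hat y^TU_\pm^{-1}. \tag{13}$$

If $q=1$, then $c_\pm=\delta>0$. Suppose that $q<1$. Then $t=q\delta/2$ and $|w-1|\le1/q$, so $c_\pm t_\pm\ge-\delta/2\ge-1/2$ for both outcomes. Moreover, $\mathbb E c_\pm=\delta$ and $\mathbb Ec_\pm^2=\delta^2+1/q-1\le1/q$. Therefore
$$\mathbb E\,\frac{c_\pm}{1+c_\pm t_\pm}\ge\mathbb E\big(c_\pm-2c_\pm^2t_\pm\big)\ge\delta-\frac{2t}q=0 .$$
In both cases, every possible outcome has $U'_\pm\succ0$, and (13) gives $\mathbb E(U'_\pm)^{-1}\preceq U_\pm^{-1}$.

The matrix $I-H'=I-H-\hat y\hat y^T$ is PSD by hypothesis and does not depend on $w$. Hence
$$\mathbb E\Psi'\le\operatorname{tr}\big[(I-H')(U_+^{-1}+U_-^{-1})\big]=\Psi-t .$$
The expectation of (7) is thus at most $q+\frac2\delta(\Psi-t)\le\frac2\delta\Psi$. The rule takes an outcome whose value is no larger than this expectation, which proves (12).

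Since $\Psi\ge0$, we get $Z\le4N/\delta^2=16h^2N/\varepsilon^2$. Since $U_\pm\succ0$ and $H\preceq I$, we get $\|hE\|\le2\delta h=\varepsilon$. ∎

*Proof of Theorem 1.* By Lemma 3, every update in Algorithm 1 is elementary, and Lemma 4 applies with $h=2k^2$ and $N=n$. The number of updates is therefore at most $16h^2n/\varepsilon^2=64k^4n/\varepsilon^2$. This proves item 3.

By Lemma 3 and (2),
$$\Omega_n=\Omega_0+\lambda(\Pi_n-\Pi_{n_0})+\lambda W,\qquad W=\sum(w-1)\sigma yy^T .$$
Every $y$ is a dependency, so $W=\Pi_nW\Pi_n$. Lemma 4 then gives $-\varepsilon\Pi_n\preceq W\preceq\varepsilon\Pi_n$. By Assumption 1 and $\Pi_n-\Pi_{n_0}\succeq0$,
$$\lambda\Pi_n\preceq\Omega_0+\lambda(\Pi_n-\Pi_{n_0})\preceq\Lambda\Pi_n .$$
Combining the two estimates and using $\lambda\le\Lambda$ proves item 2.

In particular, $\Omega_n$ is a stabilizing stress matrix on $\mathcal G_n$. Since $\mathcal G_n$ contains $\mathcal G_0$, item 1 follows from Lemma 1. ∎
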